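# Conditional uncorrelation on balls characterizes Student's law with two degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random variables are independent exactly when they are uncorrelated conditionally on every box (Jaworski, Jelito and Pitera; Tarłowski). We ask what the same condition characterizes when the conditioning set has another shape. We show that a random vector in $\mathbb R^n$, $n\ge2$, with no constant coordinate is uncorrelated on every ball if and only if it has Student's distribution with two degrees of freedom and a diagonal scale matrix. No density, support or moment assumption is made, and large balls suffice. Next, for positive smooth densities in the plane, we show that rectangles and ellipses are the only convex shapes, symmetric in both axes, for which the condition can be satisfied at all. A local version of the first result is also proved.

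## 1 Introduction

Pearson's coefficient says little about a joint distribution, but the family of its conditional versions says a great deal. Jaworski, Jelito and Pitera [3] proved, for vectors with a continuous density and full support, that $X_1,\dots,X_n$ are independent if and only if

$$E[X_iX_j\mid X\in B]=E[X_i\mid X\in B]\cdot E[X_j\mid X\in B],\qquad i\ne j,\tag{1}$$

for all boxes $B$. Tarłowski [10] removed every assumption on the distribution, and statistical applications are developed in [8]. These results depend on the product structure of $B$. On the other hand, a natural way to select a subsample is to take the observations within a given distance of a point. This raises the question of the present paper: *which distributions satisfy (1) when boxes are replaced by balls, or by the translates and dilates of another convex set?*

Conditioning on a ball creates dependence, so one might expect that no non-degenerate distribution qualifies. In fact exactly one family does. Theorem 5 shows that (1) holds for all balls if and only if $X$ has a density proportional to

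$$\Big(1+\sum_{i=1}^n\frac{(x_i-\xi_i)^2}{\sigma_i}\Big)^{-(n+2)/2},\qquad \xi_i\in\mathbb R,\quad\sigma_i>0.\tag{2}$$

This is Student's law, with two degrees of freedom in every dimension. Its coordinates are dependent and have infinite variance. Like the theorem of [10], the result covers arbitrary distributions, including discrete and singular ones. Theorem 6 shows that in the plane, under symmetry and smoothness assumptions, there is no third theorem of this kind. Rectangles give independence, ellipses give (2), and for every other convex shape (1) has no solution. Theorem 7 treats arbitrarily small balls, in parallel with the local results of [3] and [10].

Moments of normal laws truncated to ellipsoids were computed in [9], and conditional covariance matrices of elliptical laws were studied in [4]. In dimension one, conditional variances characterize a law up to translation [5], and Student's law with two degrees of freedom has characterizations by order statistics [7]. We know of no earlier characterization by correlations on balls.

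The method differs from those of [3] and [10]. We label a ball with centre $c$ and radius $r$ by $c$ and by the number $E(r^2-|X-c|^2)_+$. In these coordinates the quadratic equation (1) becomes linear and can be integrated without regularity assumptions. This change of variables is a partial Legendre transform, a standard device in the theory of Monge–Ampère equations.

Section 2 fixes the notation, and Section 3 contains the auxiliary results. Section 4 states and proves Theorems 5 and 6. Section 5 gives examples and discusses local uncorrelation.

## 2 Preliminaries

Let $X=(X_1,\dots,X_n)$ be a random vector, $n\ge2$. We call $X$ *non-degenerate* if none of its coordinates is almost surely constant. For a bounded Borel set $B$ with $\mathbb P[X\in B]>0$, the symbols $E_B$, $\operatorname{var}_B$ and $\operatorname{cov}_B$ refer to the measure $\mathbb P[\,\cdot\mid X\in B]$. We say that $X$ is *uncorrelated on* $B$ if (1) holds or $\mathbb P[X\in B]=0$.

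Balls are Euclidean and open, and $e_1,\dots,e_n$ is the standard basis. A function of $c\in\mathbb R^n$ is *additive* if it has the form $\sum_i g_i(c_i)$.

The law (2) is denoted by $t_2(\xi,\sigma)$. If $X$ has this law and $\sum_i\sigma_i\eta_i^2=1$, then rescaling, rotating and integrating out $n-1$ variables shows that $\eta\cdot(X-\xi)$ has density $\frac12(1+z^2)^{-3/2}$. Thus

$$\mathbb P[\eta\cdot(X-\xi)>z]=\frac12\Big(1-\frac z{\sqrt{1+z^2}}\Big),\qquad z\in\mathbb R.\tag{3}$$

By the Cramér–Wold theorem, (3) for all such $\eta$ characterizes $t_2(\xi,\sigma)$.

## 3 Auxiliary results

Let $X$ be arbitrary. For $t\in\mathbb R$ and $c\in\mathbb R^n$ put

$$\ell_{t,c}(x)=t+2c\cdot x-|x|^2,\qquad S(t,c)=E[\ell_{t,c}(X)_+],\qquad N(t,c)=E[X\,\ell_{t,c}(X)_+].$$

When $(t,c)$ stays in a bounded set, the integrands vanish outside a fixed ball. Hence $S$ and $N$ are finite and locally Lipschitz. The function $S(\cdot,c)$ increases from $0$ to $\infty$, strictly where it is positive. So for $s>0$ there is a unique $T=T(s,c)$ with $S(T,c)=s$.

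The set $B=B(s,c)=\{\ell_{T,c}>0\}$ is the ball with centre $c$ and squared radius $R(s,c)=T(s,c)+|c|^2$. Define the following functions of $(s,c)$:

$$M=\mathbb P[X\in B],\qquad m=E_BX,\qquad H=N(T,c),\qquad W=s+M\sum_i\operatorname{var}_BX_i .$$

The vector $H/s$ is a weighted mean of $X$ over $B$, and

$$0<s\le RM\le R.\tag{4}$$

Call $(s,c)$ *regular* if $\mathbb P[X\in\partial B(s,c)]=0$. For each $c$ this fails for at most countably many $s$, so almost every point is regular. We write $\partial_i=\partial/\partial c_i$.

**Lemma 1.** *The function $T$ is concave, and $T,H$ are locally Lipschitz on $(0,\infty)\times\mathbb R^n$. At every point, the left derivative of $T$ in $s$ equals $1/M$, and*

$$W/M=T+2c\cdot m-|m|^2.\tag{5}$$

*At regular points $T$ and $H$ are differentiable, with*

$$\partial_sT=1/M,\qquad\partial_iT=-2m_i,\qquad\partial_sH_i=m_i,\qquad\partial_jH_i=2M\operatorname{cov}_B(X_i,X_j).\tag{6}$$

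*Proof.* Since $S$ is convex, the hypograph $\{(s,c,t):s>0,\ S(t,c)\le s\}$ of $T$ is convex. So $T$ is concave, hence locally Lipschitz, and therefore $H$ is locally Lipschitz too. The left derivative of $S$ in $t$ is $\mathbb P[\ell_{t,c}(X)>0]$, which gives the left derivative of its inverse $T$. Equation (5) is the identity $s=M\,E_B\ell_{T,c}(X)$.

At a regular point, dominated convergence shows that $S$ and $N$ are differentiable at $(T,c)$. As $T$ is locally Lipschitz, the increments satisfy, up to $o(|\delta s|+|\delta c|)$,

$$\delta s=M(\delta T+2m\cdot\delta c),\qquad \delta H_i=M\Big(m_i\,\delta T+2\sum_jE_B[X_iX_j]\,\delta c_j\Big).$$

Solving the first equation for $\delta T$ and substituting in the second gives (6). ∎

By (6), uncorrelation is the linear equation $\partial_jH_i=0$. The next lemma integrates it. For a given point $(s,c)$, let $\alpha_i(u)$ and $w_i(u)$ denote the increments of $1/M$ and of $W$, respectively, from $(s,c)$ to $(s,c+ue_i)$.

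**Lemma 2.** *Let $J\subset(0,\infty)$ be an open interval and let $D$ be an open cube or $\mathbb R^n$. Assume that $X$ is uncorrelated on $B(s,c)$ for all $(s,c)\in J\times D$. Then the following hold on $J\times D$.*

1. *The function $H_i$ depends only on $(s,c_i)$, and $T(s,\cdot)$ is additive.*
2. *Let $i\ne j$, and let the four points $(s,c)$, $(s,c+ue_i)$, $(s,c+ve_j)$, $(s,c+ue_i+ve_j)$ be regular. Then $w_i(u)$ equals the increment of $\frac12\partial_iH_i=M\operatorname{var}_BX_i$, and*

$$\alpha_i(u)\,w_j(v)+\alpha_j(v)\,w_i(u)=0.\tag{7}$$

*Proof.* For $j\neq i$ the locally Lipschitz function $H_i$ satisfies $\partial_jH_i=0$ almost everywhere, so it does not depend on $c_j$. By (6),

$$\partial_iT=-2\,\partial_sH_i\tag{8}$$

almost everywhere, and hence in the sense of distributions. Therefore $\partial_j\partial_iT=0$. Since $T$ is continuous, its mixed differences in $c_i,c_j$ vanish, which proves 1.

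At regular points, $\partial_kH_k$ and $m_k=\partial_sH_k$ depend only on $(s,c_k)$. Since $W=s+\frac12\sum_k\partial_kH_k$, this gives the description of $w_i$. It also shows that each of the three functions

$$1/M=\partial_sT,\qquad W,\qquad T+\sum_k(2c_km_k-m_k^2)$$

has zero mixed difference over the four points. By (5) the third function is the product of the first two. The mixed difference of this product is the left side of (7). ∎

We also need to know how the ball moves when its centre goes to infinity.

**Lemma 3.** *Fix $s>0$.*

1. *For all $c$ we have $|H(s,c)|\le s\big(2|c|+\sqrt{R(s,0)}\big)$.*
2. *Fix $c$ and $i$. If $\mathbb P[X_i>z]>0$, then $B(s,c+ue_i)\subset\{x_i>z\}$ for all large $u$. Consequently, as $u\to\infty$, we have $H_i(s,c+ue_i)/s\to\operatorname{ess\,sup}X_i$, and $M(s,c+ue_i)\to0$ if $X_i$ is unbounded above. The symmetric statements hold as $u\to-\infty$.*

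*Proof.* Let $r=\sqrt{R(s,0)}$. For $|x|\le r$ we have

$$(r+|c|)^2-|x-c|^2\ge(r+|c|)^2-(|x|+|c|)^2\ge r^2-|x|^2.$$

Hence $B(s,c)$ has radius at most $r+|c|$. It contains $H/s$, which proves 1.

If the inclusion in 2 fails along a sequence $u\to\infty$, the radii along this sequence are at least $c_i+u-z$. For each $x$ with $x_i>z$, the corresponding values of $\ell$ are then eventually at least

$$(c_i+u-z)^2-|x-c-ue_i|^2=2u(x_i-z)+O(1)\to\infty.$$

By Fatou's lemma this contradicts $S=s$. The consequences follow by letting $z$ increase to $\operatorname{ess\,sup}X_i$. ∎

The last lemma supplies the solutions.

**Lemma 4.** *A vector with law $t_2(\xi,\sigma)$ is uncorrelated on every ball.*

*Proof.* Assume $\xi=0$ and put $q(x)=1+\sum_ix_i^2/\sigma_i$. Let $B$ have centre $c$ and radius $r$, and let $m=E_BX$. Let $\tau>0$ be the unique solution of $r^2=\tau+\sum_i\tau c_i^2/(\tau+\sigma_i)$. We first show that

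$$m_i=\frac{\sigma_ic_i}{\tau+\sigma_i}.\tag{9}$$

The map $\omega(x)=q(x)^{-1/2}(1,x_1/\sqrt{\sigma_1},\dots,x_n/\sqrt{\sigma_n})$ sends $\mathbb R^n$ onto the hemisphere $\{\omega_0>0\}$ of $S^n$. Surface measure corresponds to a multiple of $q^{-(n+1)/2}dx$. Hence $\int_{\omega(B)}\omega\,d\omega$ is a positive multiple of $(1,m_1/\sqrt{\sigma_1},\dots,m_n/\sqrt{\sigma_n})$.

Consider the symmetric matrix $A$ given by

$$\omega^{\top}A\omega=r^2\omega_0^2-\sum_i(\sqrt{\sigma_i}\,\omega_i-c_i\omega_0)^2.$$

It has one positive and $n$ negative eigenvalues, and $\omega(B)$ is one of the two components of $\{\omega\in S^n:\omega^\top A\omega>0\}$. In an orthonormal eigenbasis, this component is invariant under changing the sign of any coordinate that belongs to a negative eigenvalue. So the integral above is an eigenvector for the positive eigenvalue. Direct substitution shows that the vector with entries $v_0=1$, $v_i=\sqrt{\sigma_i}\,c_i/(\tau+\sigma_i)$ satisfies $Av=\tau v$. This proves (9).

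The vector field $(x_i-c_i)e_j-(x_j-c_j)e_i$ is divergence free and tangent to $\partial B$. Thus its scalar product with $\nabla q^{-n/2}$ has zero integral over $B$, that is,

$$E_B\big[(X_i-c_i)X_j/\sigma_j-(X_j-c_j)X_i/\sigma_i\big]=0.$$

By (9) we have $m_i-c_i=-\tau m_i/\sigma_i$, so the expression in brackets vanishes at $X=m$. What remains is

$$(1/\sigma_j-1/\sigma_i)\operatorname{cov}_B(X_i,X_j)=0.$$

This proves the lemma when the $\sigma_i$ are distinct. The general case follows by continuity in $\sigma$. ∎

## 4 Main results

**Theorem 5.** *For any non-degenerate random vector $X$ in $\mathbb R^n$, $n\ge2$, the following conditions are equivalent:*

1. *$X$ has the law $t_2(\xi,\sigma)$ for some $\xi$ and $\sigma$;*
2. *$X$ is uncorrelated on every ellipsoid whose axes are parallel to the coordinate axes;*
3. *for some $r_0>0$, $X$ is uncorrelated on every ball of radius greater than $r_0$.*

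*Proof.* Rescaling the coordinates preserves uncorrelation and the family (2), so Lemma 4 gives 1 ⇒ 2. The implication 2 ⇒ 3 is trivial.

Assume 3. By (4), Lemma 2 applies with $J=(r_0^2,\infty)$ and $D=\mathbb R^n$. Call $s\in J$ *good* if $(s,c)$ is regular for almost every $c$. Almost every $s$ is good. For good $s$, call $c$ a *base point* if, for all $i\ne j$ and almost all $(u,v)$, the four points of Lemma 2 are regular. By Fubini's theorem almost every $c$ is a base point, and at a base point (7) holds for almost all $(u,v)$.

**Step 1. The vector $X$ is unbounded.** Suppose that it is bounded. By (4) we can choose a good $s$ and a base point $c$ with $M(s,c)=1$. Then $\alpha_i\ge0$. Since

$$M\operatorname{var}_BX_i=\min_zE\big[(X_i-z)^21_B(X)\big]\le\operatorname{var}X_i,$$

for almost every $u$ we have $w_i(u)\le0$, and $w_i(u)<0$ forces $\alpha_i(u)>0$.

If $w_i=0$ almost everywhere, then $H_i(s,\cdot)$ has the constant slope $2\operatorname{var}X_i>0$. This is impossible, because $H_i/s$ is a mean of the bounded variable $X_i$. So for each $i$ we have $w_i<0<\alpha_i$ on a set of positive measure. On the product of two such sets the left side of (7) is negative, a contradiction.

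**Step 2. Each $H_i(s,\cdot)$ is affine.** Fix a good $s$ and a base point $c$. Let $X_i$ be an unbounded coordinate, say unbounded above; the other case is symmetric. By Lemma 3, $\alpha_i(u)\to\infty$ as $u\to\infty$.

By the growth bound in the same lemma, for each $k$ the set of $u>k$ with $0\le\partial_iH_i(s,c+ue_i)\le3s$ has positive measure. We can therefore choose $u_k\to\infty$ such that $w_i(u_k)$ is bounded and (7) holds at $(u_k,v)$ for almost every $v$. Dividing (7) by $\alpha_i(u_k)$ and passing to the limit, we get $w_j=0$ almost everywhere. Thus $H_j(s,\cdot)$ is affine for every $j\ne i$.

Since $X_j$ is not constant, Lemma 3 shows that $H_j(s,\cdot)$ is not constant. It is therefore unbounded, and so is $X_j$. Exchanging $i$ and $j$, we find that $H_i(s,\cdot)$ is affine too. By continuity the conclusion holds for all $s\in J$.

**Step 3. Computation of $T$.** By (8) and Step 2, $\partial_i^3T=0$ in the sense of distributions. Since $T(s,\cdot)$ is additive,

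$$T(s,c)=\tau(s)-\sum_i\big(2b_i(s)c_i+k_i(s)c_i^2\big),\qquad s\in J.$$

The coefficients are linear combinations of values of $T$, so they are locally Lipschitz. Concavity gives $k_i\ge0$. Also $k_i<1$. Otherwise the positive function $R(s,ue_i)=\tau-2b_iu+(1-k_i)u^2$ would be constant in $u$, and then $M(s,ue_i)\to0$ would contradict (4).

At regular points $m_i=b_i+k_ic_i$, and by Step 2 the value $W>0$ depends only on $s$. Comparing coefficients in (5), where $1/M=\partial_sT$, gives for almost every $s$

$$W\tau'=\tau-|b|^2,\qquad Wb_i'=k_ib_i,\qquad Wk_i'=-k_i(1-k_i).\tag{10}$$

Hence $\xi_i=b_i/(1-k_i)$ is constant, and $R(s,c)=R(s,\xi)+\sum_i(1-k_i)(c_i-\xi_i)^2$. Replacing $X$ by $X-\xi$ replaces $R(s,c)$ by $R(s,c+\xi)$, so we may assume $b=0$.

Now $\tau=R(s,0)\ge s$, and (10) shows that $\sigma_i=\tau k_i/(1-k_i)\ge0$ is constant. If $\sigma_i=0$, then $m_i=0$ at all regular points with $s\in J$. This contradicts Lemma 3 with $z=0$, since $\mathbb P[X_i\ne0]>0$. Thus $\sigma_i>0$ and

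$$T(s,c)=\tau-\sum_i\frac{\sigma_ic_i^2}{\tau+\sigma_i}.$$

Taking left derivatives in $s$, we obtain for all $s\in J$ and all $c$

$$M(s,c)=M(s,0)\Big(1+\sum_i\frac{\sigma_ic_i^2}{(\tau+\sigma_i)^2}\Big)^{-1}.\tag{11}$$

**Step 4. Identification of the law.** Fix $v>0$ and $\eta$ with $\sum_i\sigma_i\eta_i^2=1$. Put $c=\tau(s)v\eta$ and let $s\to\infty$. Then $\tau\to\infty$ and $M(s,0)\to1$, so $M(s,c)\to1/(1+v^2)$ by (11). Moreover, for each $x$,

$$\ell_{T,c}(x)/\tau\to1-v^2+2v\,\eta\cdot x.$$

With $z=(v-1/v)/2$, Fatou's lemma gives

$$\mathbb P[\eta\cdot X>z]\le\frac1{1+v^2}=\frac12\Big(1-\frac z{\sqrt{1+z^2}}\Big)\le\mathbb P[\eta\cdot X\ge z].$$

Here $z$ is an arbitrary real number, and the middle term is continuous in $z$. This proves (3). ∎

**Remark 1** (principal axes). Theorem 5 has a coordinate-free form. The conditional covariance matrices of a random vector on all balls commute with one another if and only if the vector is concentrated on a line, or has Student's law with two degrees of freedom and an arbitrary scale matrix on some affine subspace. Indeed, commuting symmetric matrices are diagonal in a common orthonormal basis. In this basis we delete the constant coordinates and, if at least two remain, apply Theorem 5.

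We now show that rectangles and ellipses are exceptional shapes. The first step of the proof is a small-window expansion; for product kernels its leading term is the local dependence function $\partial_x\partial_y\log f$, see [2], [6]. The last step is a case of Hölder's potential-theoretic characterization of the ellipse [1], and we include a short proof of it.

**Theorem 6.** *Let $K\subset\mathbb R^2$ be a convex body symmetric in both coordinate axes, and let $(X,Y)$ have a positive $C^\infty$ density $f$ on $\mathbb R^2$. Then $(X,Y)$ is uncorrelated on all the sets $z+rK$, $z\in\mathbb R^2$, $r>0$, if and only if one of the following holds:*

1. *$K$ is a rectangle with sides parallel to the axes, and $X,Y$ are independent;*
2. *$K$ is an ellipse, and $(X,Y)$ has a law $t_2(\xi,\sigma)$.*

*Proof.* Sufficiency is clear in case 1 and follows from Theorem 5 in case 2. We prove necessity.

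**Step 1. Small windows.** Let $(U,V)$ be uniform on $K$ and put $\mu_{jk}=E[U^jV^k]$. Write $\langle g\rangle=E[g\cdot f(z+r(U,V))]$. The hypothesis reads $\langle1\rangle\langle UV\rangle=\langle U\rangle\langle V\rangle$. By Taylor's formula and the symmetry of $K$,

$$\begin{aligned}
\langle1\rangle&=f+\tfrac{r^2}2(\mu_{20}f_{xx}+\mu_{02}f_{yy})+O(r^4),\\
\langle U\rangle&=r\mu_{20}f_x+\tfrac{r^3}6(\mu_{40}f_{xxx}+3\mu_{22}f_{xyy})+O(r^5),\\
\langle UV\rangle&=r^2\mu_{22}f_{xy}+\tfrac{r^4}6(\mu_{42}f_{xxxy}+\mu_{24}f_{xyyy})+O(r^6),
\end{aligned}$$

and similarly for $\langle V\rangle$. The terms of order $r^2$ and $r^4$ give

$$\mu_{22}ff_{xy}=\mu_{20}\mu_{02}f_xf_y,\qquad \mathcal E+\mathcal E^*=0,\tag{12}$$

where

$$\mathcal E=\mu_{42}ff_{xxxy}+3\mu_{22}\mu_{20}(f_{xy}f_{xx}-f_xf_{xxy})-\mu_{02}\mu_{40}f_yf_{xxx}$$

and $\mathcal E^*$ is obtained by exchanging the two coordinates. If $K$ is a rectangle with sides parallel to the axes, then $\mu_{22}=\mu_{20}\mu_{02}$. So $(\log f)_{xy}=0$, and we are in case 1.

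From now on assume that $K$ is not such a rectangle. Then $K=\{|x|\le d,\ |y|\le h(|x|)\}$, where $h$ is concave, nonincreasing and not constant on $[0,d)$. We have $E[V^2\mid U]=h(|U|)^2/3$. Apply Chebyshev's covariance inequality to $U^2$ and $h(|U|)^2$, first under the law of $U$ and then under this law weighted by $U^2$. We get

$$\mu_{22}<\mu_{20}\mu_{02},\qquad\mu_{20}\mu_{42}<\mu_{40}\mu_{22}.$$

By symmetry, $\mu_{02}\mu_{24}<\mu_{04}\mu_{22}$. Since $h'<0$ somewhere, we can also fix a point $z_0\in\partial K$ with a unique outer unit normal $\nu$ such that $\nu_1\nu_2\ne0$. As $L\to\infty$, the sets $L(K-z_0)$ increase, up to a null set, to the half-plane $\Pi=\{\nu\cdot z<0\}$.

Define $p>0$ by $1+1/p=\mu_{20}\mu_{02}/\mu_{22}$. The first equation in (12) says that $(f^{-1/p})_{xy}=0$. Hence

$$f=u^{-p},\qquad u=a(x)+b(y)>0,$$

with $a,b$ smooth and bounded below. Since $f$ is integrable, each of $a,b$ is unbounded on both half-lines. Substitution gives

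$$\mathcal E=u^{-2p-4}\,b'\,(A_1u^2a'''+A_2ua'a''+A_3a'^3)$$

with constants $A_k$, where

$$A_1=p(p+1)\mu_{42}-p^2\mu_{02}\mu_{40}=p^2\mu_{02}\Big(\frac{\mu_{20}\mu_{42}}{\mu_{22}}-\mu_{40}\Big)<0.$$

The symmetric formula holds for $\mathcal E^*$, with constants $B_k$ and $B_1<0$.

**Step 2. The functions $a$ and $b$.** On any intervals where $a'\ne0$ and $b'\ne0$, write $a'^2=P(a)$ and $b'^2=Q(b)$ with $P,Q$ smooth. Then $a''=P'/2$ and $a'''=a'P''/2$, and likewise for $b$. With $a,b$ as independent variables, the second equation in (12) becomes

$$(a+b)^2(A_1P''+B_1Q'')+(a+b)(A_2P'+B_2Q')+2A_3P+2B_3Q=0.\tag{13}$$

Applying $\partial_a^2\partial_b^2$ gives $A_1P^{(4)}(a)+B_1Q^{(4)}(b)=0$. So $P$ and $Q$ are polynomials.

Fix one such interval for $a$, with its polynomial $P$. Enlarge it to the maximal open interval $I$ on which

$$a'^2=P(a),\qquad a''=P'(a)/2.\tag{14}$$

Suppose that $I$ has a finite endpoint $x_0$. Then $(a'(x_0),a''(x_0))\ne(0,0)$, since otherwise uniqueness for the second equation in (14) would make $a$ constant on $I$. So $a'\ne0$ just beyond $x_0$, and there $a'^2=\tilde P(a)$ for some polynomial $\tilde P$. The smooth function $(P-\tilde P)(a)$ vanishes to infinite order at $x_0$, whereas $a-a(x_0)$ vanishes to order at most two. Hence $\tilde P=P$, contradicting maximality. Thus (14) holds on $\mathbb R$.

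Being bounded below and unbounded on both half-lines, $a$ has a critical point, which we translate to $0$. By uniqueness in (14), $a$ is symmetric about each of its critical points, so a second one would make it periodic. Therefore $a$ increases to $\infty$ on $(0,\infty)$. It does not blow up at a finite point, so $\int^\infty P^{-1/2}=\infty$ and $\deg P\le2$. Solving (14), we find

$$a=a_0+a_1x^2\quad(\deg P=1)\qquad\text{or}\qquad a=a_0+a_1\cosh\lambda x\quad(\deg P=2),$$

with $a_1,\lambda>0$. The same alternatives hold for $b$.

If $\deg Q=1$, the coefficient of $b^2$ in (13) is $A_1P''$, so $\deg P=1$. The converse holds by symmetry. Hence $a$ and $b$ are of the same type.

Suppose that both are of the second type. Then $f$ decays exponentially and is even in each variable. Passing to the limit along $L(K-z_0)$, we see that (1) holds for $\Pi$. By central symmetry, $\int_\Pi xyf=\frac12\int_{\mathbb R^2} xyf=0$. But pairing $(x,y)$ with $(-x,y)$ shows that $\int_\Pi xf\ne0$, because $\nu_1\ne0$. Likewise $\int_\Pi yf\ne0$, a contradiction.

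So $a$ and $b$ are quadratic. After rescaling the axes, and $K$ with them,

$$f(z)=C(1+|z|^2)^{-p},$$

where $p>1$ by integrability.

**Step 3. Large windows force $p=2$.** For $c\in\operatorname{int}K$ let $G\subset K-c$ be a disc centred at $0$, and put

$$\Phi(c)=\int_{(K-c)\setminus G}xy\,|z|^{-2p}\,dz,\qquad z=(x,y).$$

By oddness, this does not depend on $G$. The functions $xf$, $yf$ and $xyf$ have zero integral over $LG$. So, integrating over the window $L(K-c)$ and letting $L\to\infty$, we have

$$\int f\to1,\qquad\int xf,\ \int yf=O(L^{3-2p}),\qquad\int xyf=CL^{4-2p}\big(\Phi(c)+o(1)\big).$$

Since $6-4p<4-2p$, uncorrelation yields $\Phi=0$ on $\operatorname{int}K$.

Near a given interior point we can write $\Phi(c)=\int_Kk(z-c)\,dz$. Here $k$ is $xy|z|^{-2p}$ multiplied by a smooth radial cutoff that vanishes near $0$ and equals $1$ outside a small disc. Outside that disc, $\Delta k=4p(p-2)\,xy|z|^{-2p-2}$. The function $\Delta k$ is integrable and odd in $x$, so

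$$0=\Delta\Phi(c)=-4p(p-2)\int_{\mathbb R^2\setminus(K-c)}xy\,|z|^{-2p-2}\,dz.$$

Take $c=z_0-\varepsilon\nu$, which lies in $\operatorname{int}K$ for small $\varepsilon>0$, and rescale by $1/\varepsilon$. As $\varepsilon\downarrow0$, the rescaled domains of integration decrease to $\{\nu\cdot z>1\}$, up to a null set. Dominated convergence and polar coordinates give

$$0=(p-2)\int_{\nu\cdot z>1}xy\,|z|^{-2p-2}dz=(p-2)\,\frac{\nu_1\nu_2}{2p-2}\int_{-\pi/2}^{\pi/2}\cos2\psi\,\cos^{2p-2}\psi\,d\psi .$$

Integration by parts shows that the last integral equals $(2p-2)\int_{-\pi/2}^{\pi/2}\sin^2\psi\cos^{2p-2}\psi\,d\psi>0$. Hence $p=2$, and the law belongs to the family (2).

**Step 4. The body $K$ is an ellipse.** Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\Gamma(w)=\frac1\pi\int_K\frac{dx\,dy}{w-z}.$$

This function is continuous on $\mathbb C$, holomorphic outside $K$, and $O(1/|w|)$ at infinity. In $\operatorname{int}K$ the function $\Gamma(w)-\bar w$ is holomorphic, with derivative $-\frac1\pi\,\mathrm{p.v.}\!\int_K(z-w)^{-2}dx\,dy$. Since $p=2$, the imaginary part of this derivative is $\frac2\pi\Phi(w)=0$. Also $\Gamma(0)=0$ by symmetry. Hence $\Gamma(w)=\bar w-\kappa w$ on $K$, for some real $\kappa$.

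On $\partial K$ we therefore have $\overline\Gamma=(1-\kappa^2)w-\kappa\Gamma$. The function $\Gamma\cdot\big((1-\kappa^2)w-\kappa\Gamma\big)$ is bounded and holomorphic outside $K$, and it has the real boundary values $|\Gamma|^2$. By the maximum principle its imaginary part vanishes, so it is constant. Thus

$$|\bar w-\kappa w|^2=(1-\kappa)^2(\operatorname{Re}w)^2+(1+\kappa)^2(\operatorname{Im}w)^2$$

is constant on $\partial K$. The boundary of a convex body is not contained in two parallel lines, so $\kappa\ne\pm1$ and $K$ is an ellipse. ∎

## 5 Discussion and examples

By Theorem 5, a non-degenerate vector with independent coordinates is correlated on some arbitrarily large balls. The same is true of every non-degenerate vector having a coordinate with finite variance. The effect need not be small.

**Example 1** (independent variables). Let $(X,Y)$ be uniform on $[0,1]^2$, and let $B$ be the unit disc centred at the origin. Then $E_BX=4/(3\pi)$, $E_BX^2=1/4$ and $E_B[XY]=1/(2\pi)$. The conditional correlation is $2(9\pi-32)/(9\pi^2-64)\approx-0.30$.

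We turn to local uncorrelation. Say that $X$ is *locally uncorrelated on balls* if every point has a neighbourhood such that $X$ is uncorrelated on all balls contained in it. As for boxes [10], a local characterization requires an additional assumption.

**Example 2** (discrete variables). Every vector with values in $\mathbb Z^n$ is locally uncorrelated on balls, because a small ball contains at most one lattice point.

A regularity assumption of the kind used in [3] is enough.

**Theorem 7.** *Let $X$ have a positive continuous density $f$ on $\mathbb R^n$, $n\ge2$. Then $X$ is locally uncorrelated on balls if and only if it has a law $t_2(\xi,\sigma)$.*

*Proof.* By Lemma 4, only necessity needs proof. All points $(s,c)$ are regular. Let $D$ be an open cube centred at $0$. Since $f$ is positive and continuous, $R(s,c)\to0$ uniformly on $D$ as $s\to0$. By compactness, Lemma 2 applies on $(0,s_1)\times D$ for some $s_1>0$.

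Let $\gamma=2/(n+2)$ and let $\omega_n$ be the volume of the unit ball. Uniformly on $D$ we have $s\sim\gamma\omega_nf(c)R^{1/\gamma}$ and $M\sim\omega_nf(c)R^{n/2}$. With $g=(\gamma\omega_nf)^{-\gamma}$, this gives

$$R\sim s^\gamma g,\qquad1/M\sim\gamma s^{\gamma-1}g.\tag{15}$$

Since $R(s,\cdot)$ is additive and $D$ is arbitrary, $g(c)=\sum_ig_i(c_i)$ on $\mathbb R^n$. Each $g_i$ is bounded below. It is unbounded above, because $f$ is integrable.

Take the increments $\alpha_i,w_i$ from $c=0$. Let $\varphi\in C_c^\infty(\mathbb R)$ have zero integral, and take $D$ large enough to contain $ue_i$ for all $u\in\operatorname{supp}\varphi$. We have $H\to0$ as $s\to0$, and $\partial_sH_i=c_i-\frac12\partial_iR$ by (6). Integrating by parts and using (15), we obtain

$$\int w_i\varphi=-\frac14\int_0^s\!\!\int R(s',ue_i)\varphi''(u)\,du\,ds'=-\frac{s^{1+\gamma}}{4(1+\gamma)}\Big(\int g_i\varphi''+o(1)\Big),$$

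$$\int\alpha_i\varphi=\gamma s^{\gamma-1}\Big(\int g_i\varphi+o(1)\Big).$$

Let $\psi$ be another such test function. Integrate (7) against $\varphi(u)\psi(v)$, divide by $s^{2\gamma}$ and let $s\to0$. This gives

$$\int g_i\varphi\int g_j\psi''+\int g_j\psi\int g_i\varphi''=0,\qquad i\ne j.\tag{16}$$

Choose $\psi$ with $\int g_j\psi\ne0$. Then (16) shows that, for some real $\lambda_i$, the distribution $g_i''-\lambda_ig_i$ is a constant. Substituting back in (16) gives $\lambda_i+\lambda_j=0$ for $i\ne j$. A negative $\lambda_i$ would make $g_i$ bounded, so all $\lambda_i$ vanish. Each $g_i$ is therefore a quadratic polynomial with positive leading coefficient. Since $g>0$, the density has the form (2). ∎

**Remark 2.** Theorem 5 holds for arbitrary distributions, whereas Theorems 6 and 7 assume a density. We do not know whether Theorem 6 remains true without the symmetry of $K$ or the smoothness of $f$, nor whether full support alone suffices in Theorem 7.
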